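# Bounded Variation of Value Iteration and the Complexity of Stochastic Path Problems with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in stochastic path problems that have rewards of both signs and end at a deadline $H$ written in binary. We first prove that value iteration has bounded variation. In every MDP with $S$ states there is a period $L$ for which the $L$-step differences of the gain-corrected iterates sum to $O(S^9L)$ times the size of those iterates, whatever the transition probabilities, the number of actions and the horizon. The period is at most $\mathcal L(S)=e^{(1+o(1))\sqrt{S\ln S}}$, the largest order of a permutation of $S$ letters. We then compute the optimal value and a policy, to within $\epsilon$ times the unknown scale of the values, in time $\mathcal L(S)$ times a polynomial in the input length and $1/\epsilon$. Under the Strong Exponential Time Hypothesis this is optimal, including the constant in the exponent. The approximation problem is PSPACE-complete in general, but takes polynomial time for lazy and continuous-time MDPs.

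## 1 Introduction

Consider a service that runs a promotion until a fixed closing date. A customer costs money at some moments and brings revenue at others, and only the final balance matters. There may be very many decisions before the closing date, although the balance stays moderate because gains and losses cancel.

Dann, Wei and Zimmert (2022) introduced the *stochastic path* (SP) problem for total rewards of this kind. It contains stochastic longest path (SLP) and stochastic shortest path (SSP), in which all rewards have one sign. They showed that mixed signs do not obstruct near-horizon-free learning: regret scales with the size of the return and depends only logarithmically on the episode length.

We ask whether *planning* can be near-horizon-free in the same sense. Without a deadline, planning is a linear program. With a deadline $H$, the optimal action depends on the time left, and value iteration takes $H$ steps. Finding an exactly optimal action is EXPTIME-complete (Balaji et al., 2019). Replacing the deadline by a discount factor can change the value by a constant fraction of its scale.

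To skip most steps of value iteration, one must know that its iterates cannot keep moving. For one-signed rewards this follows from monotonicity. For mixed signs the iterates oscillate, and the classical convergence theorems have constants that depend on the transition probabilities. Our contributions are as follows.

1. We prove a variation bound for value iteration that is uniform over all MDPs with $S$ states, including periodic and multichain ones (Theorem 1).
2. We give an approximation scheme for arbitrary rewards whose running time is polynomial in $\log H$ and subexponential in $S$ (Theorem 2). It needs no knowledge of the value scale $B_\star$. To our knowledge, no such scheme was known.
3. We show that its dependence on $S$ is optimal under the Strong Exponential Time Hypothesis (SETH). The problem is NP-hard at constant accuracy and PSPACE-complete at inverse-polynomial accuracy (Theorems 3 and 4).
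4. The same algorithm runs in polynomial time for lazy and continuous-time MDPs with arbitrary rewards (Theorem 5 and Corollary 6).

**Table 1.** Planning with a binary deadline. Here "poly" is polynomial in $1/\epsilon$ and the input length, which includes $\log H$.

| Setting | Error | Complexity | Source |
|---|---|---|---|
| General | exact action | EXPTIME-complete | Balaji et al. (2019) |
| General | $\epsilon B_\star$ | $H\cdot$ poly | value iteration |
| General | $\epsilon B_\star$ | $\mathcal L(S)\cdot$ poly | Theorem 2 |
| General | $\epsilon B_\star$ | not $\mathcal L(S)^{1-\beta}\cdot$ poly for any $\beta>0$, under SETH | Theorem 3 |
| Lazy, SLP, SSP | $\epsilon B_\star$ | poly | Theorem 5 |
| Continuous time | $\epsilon(1+B_\star)$ | poly | Corollary 6 |

**Related work.** Papadimitriou and Tsitsiklis (1987) raised the complexity of stationary finite-horizon MDPs, and Balaji et al. (2019) settled the exact version. Tseng (1990) obtained time proportional to $\log H$ under a contraction assumption, at a cost that depends on the contraction rate. Discretization methods for continuous time, such as that of Fearnley et al. (2016), are polynomial in the product of the time bound and the largest rate.

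Schweitzer and Federgruen (1977, 1979) proved that undiscounted value iteration is asymptotically periodic, with an instance-dependent geometric rate. Akian and Gaubert (2003) showed that periodic orbits of Bellman operators have lengths that are orders of permutations. Theorem 1 is a uniform, finite-time counterpart of these results. Lee and Ryu (2025) give dimension-free residual rates of order $1/\sqrt t$ for relaxed value iteration and $1/t$ for an anchored variant. Those methods change the iteration, so they do not compute the $H$-step value.

In horizon-free learning with non-negative rewards, Li et al. (2021) and Zhang et al. (2022) compare time-dependent policies with stationary ones. We use that idea as well. Zhou et al. (2026) rely on the monotonicity of value iteration, which fails for mixed signs.

## 2 Preliminaries

An SP problem with a deadline has a state space $\mathcal S$ of size $S$, an action set of size $A$, transition laws $P_{s,a}$, real rewards $r(s,a)$, a terminal payoff $f\in\mathbb R^{\mathcal S}$ and a deadline $H\ge1$. The return is $\sum_{h=1}^H r(s_h,a_h)+f(s_{H+1})$. Early termination is modelled by an absorbing state $g\in\mathcal S$ with zero reward and payoff. We do not require such a state, so every stationary finite-horizon MDP is included.

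The optimal value with $t$ steps left is $v_t=T^tf$, where
$$(Tv)(s)=\max_a\{r(s,a)+P_{s,a}v\}.$$
The Bellman operator $T$ is convex, is monotone and commutes with adding constants. It is therefore non-expansive in the sup norm and in the span $\operatorname{sp}(v)=\max v-\min v$. The scale of the problem is
$$B_\star=\max_{0\le t\le H}\operatorname{sp}(v_t).$$
If all expected returns lie in $[-1,1]$, then $B_\star\le2$, however large $\sum_h|r(s_h,a_h)|$ is.

A problem with a terminal state and $f=0$ is an SLP if $r\ge0$ and an SSP if $r\le0$. An MDP is *lazy* if $P_{s,a}(s)\ge1/2$ for all $s,a$.

Terminal payoffs are a form of mixed-sign reward. Replacing $r(s,a)$ by $r(s,a)+P_{s,a}f-f(s)$ and $f$ by $0$ turns $v_t$ into $v_t-f$. Our lower bounds use terminal payoffs and carry over to $f=0$ in this way.

### 2.1 Planning Protocol

The planner receives rational $P,r,f$, the deadline in binary, and an accuracy $\epsilon\in(0,1]$. We write $N$ for the input length. The planner must return $\hat v$ with $\|\hat v-v_H\|\le\epsilon B_\star$, and a policy whose expected return from every state $s$ is at least $v_H(s)-\epsilon B_\star$. It is not told $B_\star$. Time is measured in bit operations.

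### 2.2 Notation

The norm $\|\cdot\|$ is the sup norm, and $[n]=\{1,\dots,n\}$. Landau's function $\mathcal L(S)$ is the largest least common multiple of positive integers with sum at most $S$. It satisfies $\ln\mathcal L(S)\sim\sqrt{S\ln S}$ (Landau, 1903), and a dynamic program over the primes computes it in time $\operatorname{poly}(S)$. We set $\Gamma=5\cdot10^6S^9$.

## 3 Value Iteration for General Stochastic Path (SP)

**Theorem 1.** *Let $\rho\in\mathbb R^{\mathcal S}$ satisfy $P_{s,a}\rho\le\rho(s)$ for all $s,a$, and suppose that $\|v_t-t\rho\|\le D$ for $0\le t\le H$. Then there is an integer $1\le L\le\mathcal L(S)$ such that*
$$\sum_{t=0}^{H-L}\|v_{t+L}-v_t-L\rho\|\le\Gamma LD. \tag{1}$$
*If the MDP is lazy, one can take $L=1$.*

Two choices of $\rho$ are of interest.

- **The optimal gain.** This vector satisfies the hypothesis in every finite MDP, with $D$ independent of $H$ (Brown, 1965). There are finitely many candidates for $L$, so one of them satisfies (1) with $H=\infty$.
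- **A constant vector.** Non-expansiveness then makes the terms of (1) non-increasing, so
$$\|v_{t+L}-v_t-L\rho\|\le\frac{\Gamma LD}{t+1}\qquad(0\le t\le H-L). \tag{2}$$

The bound on $L$ is exact. Let the dynamics be a permutation of order $\mathcal L(S)$, with $r=0$, $\rho=0$ and $f$ injective. For every smaller $L$, the left side of (1) grows linearly with $H$.

**Proof sketch for Theorem 1.** Average an optimal trajectory over $m$ steps. The result is a state-action distribution that is stationary up to $O(1/m)$. Along it, the values obey a fixed linear recursion up to errors of bounded total size. A potential argument shows that values pass almost unchanged along every edge with substantial flow.

Every frequently visited state lies on a cycle of such edges, so its value is nearly periodic. We select disjoint cycles, giving priority to those that can be sustained longest. A rejected cycle meets a selected one and inherits its period. Disjointness gives $L\le\mathcal L(S)$. A recursion from time $t$ to time $t/2$ handles the rarely visited states. Appendix A has the full proof.

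## 4 An Algorithm for General SP with a Deadline

Algorithm 1 reduces a problem with a deadline to polynomially many problems without one. Fix a period $L$, call $L$ consecutive steps a *block*, and let $F=T^L$. For $\lambda>0$, let $J_\lambda y$ be the unique solution $z$ of
$$z=\frac{1}{1+\lambda}\,y+\frac{\lambda}{1+\lambda}\,Fz. \tag{3}$$
This is the optimal value of an SP problem that, before each block, terminates with probability $1/(1+\lambda)$ and pays $y$. For a vector $u$, let $\pi_u$ be an optimal deterministic $L$-step Markov policy for terminal payoff $u$.

> **Algorithm 1: Skip-VI**
>
> **Input:** accuracy $\epsilon$, period bound $\bar L$.
>
> 1. Set $k=\lceil600\,\Gamma\lceil\log_2(2H)\rceil/\epsilon\rceil^2$. If $H<3k\bar L$, run value iteration and stop.
> 2. Set $t_0=k\bar L$. By value iteration, find $L\in[\bar L]$ minimizing $\operatorname{sp}(v_{t_0+L}-v_{t_0})$.
> 3. Choose $\tau_0\in[t_0,t_0+L)$ such that $L$ divides $H-\tau_0$. Set $x_0=v_{\tau_0}$.
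> 4. Write $(H-\tau_0)/L=n_1+\dots+n_q$ with $q\le\log_2H$ and $k\le n_i\le3n_{i-1}$, where $n_0=k$.
> 5. For stages $i=1,\dots,q$:
>    - Set $\lambda=2n_i/(k+2)$ and $y_0=x_{i-1}$.
>    - For $j=1,\dots,k$, set $z_j=J_\lambda y_{j-1}$ and $y_j=(y_{j-1}+z_j)/2$.
>    - Set $x_i=z_{k+1}=J_\lambda y_k$.
> 6. Return $\hat v=x_q$.

For step 4, repeatedly split off the larger half of the remaining number until fewer than $2k$ remain, and list the pieces in reverse order.

**The policy.** Execute stages $q,q-1,\dots,1$, and play optimally in the last $\tau_0$ steps. Stage $i$ lasts exactly $n_i$ blocks and goes through the levels $j=k+1,k,\dots,1$. Each level $j\le k$ is skipped with probability $1/2$. A level that is not skipped repeats $\pi_{z_j}$ a geometric number of times, with mean $\lambda$ and support $\{0,1,\dots\}$. All these draws are independent. The stage is cut off after $n_i$ blocks, and is padded with copies of $\pi_{x_{i-1}}$ if the levels run out earlier.

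**Theorem 2.** *With $\bar L=\mathcal L(S)$, Algorithm 1 can be implemented deterministically in time $\mathcal L(S)\cdot\operatorname{poly}(N,1/\epsilon)$. Its output satisfies $\|\hat v-v_H\|\le\epsilon B_\star$, and its policy is $\epsilon B_\star$-optimal from every state.*

**Proof sketch for Theorem 2.** A stage replaces $n_i$ blocks by a random number of blocks with the same mean and standard deviation $O(n_i/\sqrt k)$. Its error is at most this deviation times the residual $\|Fx_{i-1}-x_{i-1}\|$. We therefore need residuals of order $1/n_i$, far below the approximation error itself.

Theorem 1 provides them in two ways. Applied to $T$, it shows that step 2 finds a good period. Applied to $(I+J_\lambda)/2$, it restores a small residual at the end of every stage. The latter operator belongs to a lazy MDP with enormously many actions, so it matters that (1) does not involve $A$. See Appendix B.

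### 4.1 Lower Bounds

SETH states that for every $\beta>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\beta)n})$. Both theorems below concern only the value at one state $s_{\rm init}$. Both hold for instances with $A=2$, $r=0$ and $f\in\{0,1\}^{\mathcal S}$, where $B_\star\le1$.

**Theorem 3.** *Assume SETH and let $\beta>0$. No deterministic algorithm approximates $v_H(s_{\rm init})$ within $\epsilon$ in time $\mathcal L(S)^{1-\beta}\operatorname{poly}(N,1/\epsilon)$.*

**Theorem 4.** *(a) For every fixed $\epsilon<1/16$, approximating $v_H(s_{\rm init})$ within $\epsilon$ is NP-hard.*

*(b) Given a rational $\vartheta$ and given $1/\epsilon$ in unary, distinguishing $v_H(s_{\rm init})\ge\vartheta+\epsilon$ from $v_H(s_{\rm init})\le\vartheta-\epsilon$ is PSPACE-complete.*

The reductions store information in the residues of the remaining time modulo small primes, as Stockmeyer and Meyer (1973) did for unary automata. Choosing how long to wait then amounts to choosing a truth assignment. Alternating chosen and random waits simulates an interactive proof. See Appendix C.

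## 5 Lazy, Continuous-Time and One-Signed Problems

The factor $\mathcal L(S)$ comes only from the period, and it disappears when the period is one.

**Theorem 5.** *For lazy MDPs, and for SLP and SSP problems, Algorithm 1 with $\bar L=1$ has the guarantees of Theorem 2 and runs in time $\operatorname{poly}(N,1/\epsilon)$.*

In a continuous-time MDP with generator rows $Q_{s,a}$, the value with time $t$ left solves
$$\dot v(t,s)=\max_a\{r(s,a)+Q_{s,a}v(t)\},\qquad v(0)=f$$
(Miller, 1968). For a time bound $\mathsf T$, put $B_\star=\sup_{t\le\mathsf T}\operatorname{sp}(v(t))$.

**Corollary 6.** *For a continuous-time MDP with arbitrary rewards, whose rates and time bound are written in binary, $v(\mathsf T)$ can be computed within $\epsilon(1+B_\star)$ in time $\operatorname{poly}(N,1/\epsilon)$.*

**Proof.** Let $\Delta=\mathsf T/H$, and let $T$ be the Bellman operator with rewards $\Delta r(s,a)$ and transitions $\mathbf 1_s+\Delta Q_{s,a}$. It is lazy once $\Delta$ times the largest exit rate is at most $1/2$.

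The function $u(t)=v(t\Delta)$ solves $\dot u=Tu-u$. For any non-expansive $T$, such a solution satisfies $\|u(n)-T^nf\|\le\sqrt n\,\|Tf-f\|$ (Miyadera and Oharu, 1970). For $n\le H$ this is at most $\mathsf T\|\dot v(0)\|/\sqrt H$, which is below $\epsilon/4$ for some $H$ with polynomially many bits. The discrete problem then has scale at most $B_\star+1/2$. Apply Theorem 5 with accuracy $\epsilon/2$. ∎

## 6 Conclusions and Open Problems

Value iteration has bounded variation modulo a period, uniformly over MDPs with a given number of states. Under SETH, this determines the cost of approximate planning with a binary deadline: it is $e^{(1+o(1))\sqrt{S\ln S}}$ up to polynomial factors. Thus mixed signs, which near-horizon-free learning can accommodate, separate SP from SLP and SSP computationally.

Our polynomial factors are far too large for practice, and we do not know the best exponent of $S$ in Theorem 1. The number of periodic pieces in our policy is polynomial in $\log H$, and it is open whether it can be made independent of $H$. Finally, Theorems 3 and 4(b) use inverse-polynomial accuracy. At constant accuracy we prove only NP-hardness.

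## Appendix A. Variation Bound for General Stochastic Path

The case $D=0$ is trivial, so rescale to $D=1$. Put
$$w_t=v_t-t\rho,\qquad \tilde r(s,a)=r(s,a)-\rho(s),\qquad c(s,a)=\rho(s)-P_{s,a}\rho\ge0.$$
Then $\|w_t\|\le1$ for $t\le H$, and
$$w_{t+1}(s)=\max_a\{\tilde r(s,a)-t\,c(s,a)+P_{s,a}w_t\}. \tag{4}$$

### A.1 Transport along a flow

For a distribution $\mu$ on state-action pairs, let $\mu(s)$ be its state marginal. Define
$$\mu(s\to s')=\sum_a\mu(s,a)P_{s,a}(s'),\qquad \mu^+(s')=\sum_s\mu(s\to s').$$

**Definition 7.** For $m\in[H]$, we call $\mu$ an *$m$-flow* if
$$\sum_s|\mu(s)-\mu^+(s)|\le\frac2m\qquad\text{and}\qquad\langle\mu,\tilde r-mc\rangle\ge-\frac2m.$$

The potential in the next lemma is in the spirit of those for cut-balanced averaging (Hendrickx and Tsitsiklis, 2013) and for total deviation (Zhou et al., 2026).

**Lemma 8.** *Let $\mu$ be an $m$-flow, $M=\min\{H,4m\}$ and $u_t=w_t-\frac1M\sum_{i=0}^{M-1}w_i$. For all states $s,s'$,*
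$$\mu(s\to s')^2\sum_{t=0}^{M-1}|u_{t+1}(s)-u_t(s')|\le1400.$$

**Proof.** For $\mu(s)>0$, let $Q(s,\cdot)$, $\bar r(s)$ and $\bar c(s)$ be the averages of $P_{s,a}$, $\tilde r(s,a)$ and $c(s,a)$ over $a\sim\mu(\cdot\mid s)$. States with $\mu(s)=0$ carry no weight in the averages against $\mu$ below.

*The recursion is almost linear.* Let $e_t=w_{t+1}-\bar r-Qw_t$. By (4), $e_t\ge-t\bar c$. For $n\le H$, Definition 7 gives
$$\begin{aligned}\sum_{t<n}\langle\mu,e_t\rangle&=\langle\mu,w_n-w_0\rangle+\sum_{t<n}\langle\mu-\mu^+,w_t\rangle-n\langle\mu,\tilde r\rangle\\&\le2+\frac{4n}m-nm\langle\mu,c\rangle.\end{aligned}$$
For $n=m$, the left side is at least $-\frac{m^2}2\langle\mu,c\rangle$, so $\langle\mu,c\rangle\le12/m^2$. For $n=M$, the sum is at most $18$, and the negative parts of the $e_t$ contribute at most $\frac{M^2}2\langle\mu,c\rangle\le96$ in absolute value. Hence
$$\sum_{t<M}\langle\mu,|e_t|\rangle\le18+2\cdot96=210.$$

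Subtracting time averages removes the reward:
$$\xi_t:=u_{t+1}-Qu_t=e_t-\frac1M\sum_{i<M}e_i+\frac{w_M-w_0}M.$$
Therefore $\sum_{t<M}\langle\mu,|\xi_t|\rangle\le422$.

*The potential.* For a state distribution $\nu$, let
$$\Phi_\nu(u)=\sum_{s,s''}\nu(s)\nu(s'')|u(s)-u(s'')|.$$
Since $\|u_t\|\le2$, we have $0\le\Phi_\mu(u_t)\le4$. Moreover,
$$\Phi_{\mu^+}(u_t)\le\Phi_\mu(u_t)+\frac8m,\qquad \Phi_\mu(u_{t+1})\le\Phi_\mu(Qu_t)+2\langle\mu,|\xi_t|\rangle.$$

Draw two independent states from $\mu$ and move each independently by $Q$. The expected distance between their new $u_t$-values is $\Phi_{\mu^+}(u_t)$. If the starting states differ, apply Jensen's inequality to both moves. If they coincide, apply it to one move only. This gives
$$\Phi_{\mu^+}(u_t)\ge\Phi_\mu(Qu_t)+\sum_{s,s'}\mu(s)^2Q(s,s')\,|u_t(s')-Qu_t(s)|.$$
Combining the last two displays,
$$\sum_{s,s'}\mu(s)^2Q(s,s')|u_t(s')-u_{t+1}(s)|\le\Phi_\mu(u_t)-\Phi_\mu(u_{t+1})+\frac8m+3\langle\mu,|\xi_t|\rangle.$$
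The right side sums over $t<M$ to at most $4+32+1266\le1400$. Finally, $\mu(s)^2Q(s,s')=\mu(s)\mu(s\to s')\ge\mu(s\to s')^2$. ∎

### A.2 Choosing the period

Call a state *heavy* for $\mu$ if $\mu(s)\ge1/(4S)$. Call an edge *heavy* if $\mu(s\to s')\ge1/(8S^3)$.

**Lemma 9.** *If $\mu$ is an $m$-flow with $m>8S$, every heavy state lies on a simple cycle of heavy edges. In a lazy MDP its self-loop is such a cycle.*

**Proof.** Let $s$ be heavy, and let $X$ be the set of states reachable from $s$ by one or more heavy edges. Suppose $s\notin X$. Every heavy edge starting in $X\cup\{s\}$ ends in $X$. The edges that are not heavy have total flow at most $1/(8S)$. Thus
$$\mu^+(X)\ge\mu(X)+\frac1{4S}-\frac1{8S}.$$
This contradicts $\mu^+(X)-\mu(X)\le1/m$. So $s\in X$, and a shortest closed heavy walk through $s$ is a simple cycle. In the lazy case, $\mu(s\to s)\ge\mu(s)/2$. ∎

Call $s$ *persistent* if it is heavy for some $m$-flow with $8S<m\le H$. For such $s$, take the largest such $m$, a corresponding flow, and a cycle $C_s$ from Lemma 9. In the lazy case take the self-loop. Set $M(s)=\min\{H,4m\}$.

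Go through the persistent states in non-increasing order of $M(s)$. Select $C_s$ if it shares no vertex with a previously selected cycle. Let $L$ be the least common multiple of the selected lengths, or $1$ if there are none. The selected cycles are disjoint, so $L\le\mathcal L(S)$. In the lazy case $L=1$.

Put $d_t=w_{t+L}-w_t$ and $\kappa=10^5S^6$.

**Lemma 10.** *Every persistent state satisfies $\sum_{t=0}^{M(s)-L}|d_t(s)|\le5SL\kappa$.*

**Proof.** Let $u_t$ be as in Lemma 8 for the flow chosen for $s$, and note that $d_t=u_{t+L}-u_t$. On a heavy edge, the sum in Lemma 8 is at most $1400\cdot64S^6\le\kappa$. By the triangle inequality, any walk $s_0,\dots,s_j$ along $C_s$ therefore satisfies
$$\sum_{t=0}^{M(s)-j}|u_{t+j}(s_0)-u_t(s_j)|\le j\kappa. \tag{5}$$

Suppose $C_s$ was selected. Each of its vertices $s^*$ lies on a closed walk of length $L$ along $C_s$. Hence $\sum_{t=0}^{M(s)-L}|d_t(s^*)|\le L\kappa$.

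Otherwise $C_s$ meets a selected cycle $C_{s''}$ with $M(s'')\ge M(s)$. Let $s^*$ be a common vertex, reached from $s$ in $j<S$ steps along $C_s$. Two applications of (5) give
$$\sum_{t=0}^{M(s)-L-j}|d_{t+j}(s)-d_t(s^*)|\le2j\kappa.$$
The first $j$ terms $|d_t(s)|$ are at most $2$ each. Using the bound already proved for $s^*$, the total is at most $2j+2j\kappa+L\kappa\le5SL\kappa$. ∎

### A.3 Bounding the variation

**Proof of Theorem 1.** We may assume $L\le H$. Let $\omega_t=\max\{0,\max_sd_t(s)\}$. If $a$ attains the maximum in (4) for $w_{t+L+1}(s)$, then
$$d_{t+1}(s)\le P_{s,a}d_t-Lc(s,a)\le P_{s,a}d_t. \tag{6}$$
In particular, $\omega_t$ is non-increasing.

Let $t_*=\max\{L,16S+1\}$. Fix $t_*\le t\le H-L$ with $\omega_t>0$, and set $m=\lceil t/2\rceil>8S$. Start at a state $s_0$ with $d_t(s_0)=\omega_t$, and follow an optimal policy for $t+L$ remaining steps. This generates $s_0,a_0,s_1,a_1,\dots$. By (6),
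$$\omega_t\le\mathbb E\,d_{t-i}(s_i)\qquad(0\le i<m). \tag{7}$$

Let $\mu$ be the average of the laws of $(s_i,a_i)$ over $0\le i<m$. We claim that it is an $m$-flow. First, $m(\mu-\mu^+)$ is the difference of the laws of $s_0$ and $s_m$. Second, $t+L-i-1\ge m$ for $i<m$, so
$$\begin{aligned}-2&\le w_{t+L}(s_0)-\mathbb E\,w_{t+L-m}(s_m)\\&=\mathbb E\sum_{i<m}\big[\tilde r(s_i,a_i)-(t+L-i-1)c(s_i,a_i)\big]\le m\langle\mu,\tilde r-mc\rangle.\end{aligned}$$

Every heavy state of $\mu$ is thus persistent, with $M(s)\ge\min\{H,2t\}\ge t+L$. The other states have total $\mu$-mass at most $1/4$.

Let $\Delta_j$ be the sum of $|d_j(s)|$ over persistent states with $j\le M(s)-L$. Lemma 10 gives $\sum_j\Delta_j\le5S^2L\kappa$. Averaging (7) over $i$ and separating the heavy states yields
$$\omega_t\le\frac2t\sum_{j=\lfloor t/2\rfloor+1}^{t}\Delta_j+\frac14\,\omega_{\lceil t/2\rceil}.$$
This also holds when $\omega_t=0$.

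Sum over $t_*\le t\le H-L$. A given $\Delta_j$ occurs only for $j\le t\le2j-1$, so its total coefficient is at most $2$. A given $\omega_j$ occurs on the right at most twice. With $\Sigma=\sum_{t=0}^{H-L}\omega_t$, we obtain
$$\Sigma\le2t_*+10S^2L\kappa+\Sigma/2,$$
and hence $\Sigma\le21S^2L\kappa$.

For each state, $\sum_{t=0}^{H-L}d_t(s)\ge-2L$ by telescoping. It follows that $\sum_t|d_t(s)|\le2\Sigma+2L$. Summing over states gives $\sum_t\|d_t\|\le44S^3L\kappa\le\Gamma L$. ∎

## Appendix B. Upper Bounds for Planning

We first analyze Algorithm 1 in exact arithmetic, assuming $H\ge3k\bar L$. Section B.4 treats rounding and running time.

### B.1 Normalization and the first residual

**Lemma 11.** *The limit $\varrho=\lim_t\max_sv_t(s)/t$ exists, and $\|v_t-t\varrho-\min f\|\le3B_\star$ for $t\le H$.*

**Proof.** The sequence $a_t=\max(v_t-f)$ is subadditive, and $b_t=\min(v_t-f)$ is superadditive. Hence $\varrho=\lim a_t/t=\inf a_t/t$. Also $b_t/t\le b_{jt}/(jt)\le a_{jt}/(jt)$ for every $j$. Thus $b_t\le t\varrho\le a_t$, and
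$$\|v_t-f-t\varrho\|\le a_t-b_t\le2B_\star.$$
Add $\|f-\min f\|\le B_\star$. ∎

Subtract $\varrho$ from all rewards and $\min f$ from the payoff. Each vector computed by the algorithm changes by a constant, so $L$ and the policy are unaffected. By (3), the reward shift lowers $J_\lambda$ by $\lambda L\varrho$. Since $(k/2+1)\lambda=n_i$, the output shifts by exactly as much as $v_H$. In the analysis we may therefore assume
$$\varrho=0,\qquad\|v_t\|\le3B_\star\quad(t\le H).$$

In every case of Theorems 2 and 5,
$$\min_{L\in[\bar L]}\operatorname{sp}(v_{t_0+L}-v_{t_0})\le6\Gamma B_\star/k. \tag{8}$$
For general and lazy MDPs this follows from (2). For SLP and SSP, the iterates before normalization are monotone in $t$ and vanish at $g$. The non-increasing numbers $\operatorname{sp}(v_{t+1}-v_t)$, $t<H$, therefore sum to at most $SB_\star$, which gives (8).

The coordinates of $Fx_0-x_0$ cannot all be positive or all be negative, since iterating $F$ would then give $\varrho\ne0$. Hence $\|Fx_0-x_0\|\le\operatorname{sp}(Fx_0-x_0)$. By (8) and non-expansiveness,
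$$\|Fx_0-x_0\|\le10\Gamma B_\star/n_0. \tag{9}$$
The slack in (9) allows step 2 to miss the minimum by $B_\star/k$.

### B.2 Replacing a deadline by a random clock

The value estimate in this section is of the type introduced by Crandall and Liggett (1971). We prove it together with its policy version.

Fix $x$ and let $\delta=\|Fx-x\|$. A *schedule* $\sigma$ is a random finite list of block policies, drawn independently of the trajectory. Write $|\sigma|$ for its length. Extend it by copies of $\pi_x$, and let $W_n(\sigma)$ be the vector of expected returns from its first $n$ blocks with terminal payoff $x$. Say that $\sigma$ *represents* $y$ if, for all integers $n\ge0$,
$$\max\{\|y-F^nx\|,\ \|y-W_n(\sigma)\|\}\le\delta\,\mathbb E\big||\sigma|-n\big|. \tag{10}$$

**Lemma 12.**

*(a) The empty schedule represents $x$.*

*(b) If two schedules represent $y$ and $y'$, their equal mixture represents $(y+y')/2$.*

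*(c) Let $\sigma$ represent $y$, and let $z=J_\lambda y$. Let $\sigma'$ consist of $G$ copies of $\pi_z$ followed by $\sigma$, where $G\ge0$ is an independent geometric variable with mean $\lambda$. Then $\sigma'$ represents $z$.*

**Proof.** Write $F_\pi$ for the affine, non-expansive evaluation operator of a block policy $\pi$. Part (a) follows from non-expansiveness and $F_{\pi_x}x=Fx$. Part (b) is the triangle inequality.

For (c), put $\theta=1/(1+\lambda)$ and use induction on $n$. For $n=0$, equation (3) gives
$$\|z-x\|\le\theta\delta\,\mathbb E|\sigma|+(1-\theta)(\|z-x\|+\delta).$$
Thus $\|z-x\|\le\delta(\mathbb E|\sigma|+\lambda)$, as required.

For $n\ge1$, we have $Fz=F_{\pi_z}z$ and
$$\begin{aligned}z&=\theta y+(1-\theta)Fz,\\ F^nx&=\theta F^nx+(1-\theta)F(F^{n-1}x),\\ W_n(\sigma')&=\theta W_n(\sigma)+(1-\theta)F_{\pi_z}W_{n-1}(\sigma').\end{aligned}$$
The last identity uses the memorylessness of $G$. By non-expansiveness and the induction hypothesis, both distances in (10) are at most
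$$\theta\delta\,\mathbb E\big||\sigma|-n\big|+(1-\theta)\delta\,\mathbb E\big||\sigma'|+1-n\big|=\delta\,\mathbb E\big||\sigma'|-n\big|.\qquad∎$$

### B.3 Bounding the error

**Lemma 13.** *The map $(I+J_\lambda)/2$ is the Bellman operator of a lazy MDP on $\mathcal S$ with finitely many actions.*

**Proof.** For a deterministic Markov block policy, write $F_\pi u=r_\pi+P_\pi u$. The solution of (3) with $F_\pi$ in place of $F$ is
$$J_\pi y=(I-(1-\theta)P_\pi)^{-1}\big(\theta y+(1-\theta)r_\pi\big).$$
This is affine in $y$, with a stochastic matrix as its linear part. Monotonicity gives $J_\pi y\le J_\lambda y$, with equality when $\pi=\pi_z$ and $z=J_\lambda y$. So $J_\lambda=\max_\pi J_\pi$ coordinatewise. Averaging with the identity makes every action lazy. ∎

Let $\tau_i=\tau_0+L(n_1+\dots+n_i)$. Let $U_i$ be the value of our policy from the point where $\tau_i$ steps remain. Put $\eta=150\Gamma B_\star/\sqrt k$. The choice of $k$ ensures $q\eta\le\epsilon B_\star/4$.

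**Lemma 14.** *For $0\le i\le q$,*
$$\|x_i-v_{\tau_i}\|\le i\eta,\qquad\|x_i-U_i\|\le i\eta,\qquad\|Fx_i-x_i\|\le10\Gamma B_\star/n_i.$$

**Proof.** For $i=0$, the first two claims are trivial and the third is (9). Assume the claims for $i-1$, and apply Lemma 12 with $x=x_{i-1}$. Since $n_i\le3n_{i-1}$, we have $\delta\le30\Gamma B_\star/n_i$.

Each $y_j$ is represented by a schedule of mean length $j\lambda/2\le n_i$. The vector $x_i$ is represented by the schedule that the policy uses in stage $i$, whose mean length is $n_i$.

Each length is a sum of at most $k+1$ independent terms. As $\lambda\ge1$, each term has second moment at most $\lambda+2\lambda^2\le3\lambda^2$. The standard deviation of the length is therefore at most $4n_i/\sqrt k$. If $n$ is the integer part of the mean, the right side of (10) is at most
$$\delta\,(1+4n_i/\sqrt k)\le\eta.$$

For $x_i$, this and non-expansiveness prove the first two claims. For $y_j$, it shows that $y_j$ is within $i\eta$ of some $v_t$ with $t\le H$. Hence $\|y_j\|\le4B_\star$ for $0\le j\le k$.

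By Lemma 13, $y_0,\dots,y_k$ are value iterates of a lazy MDP. Apply (2) with $\rho=0$, $D=4B_\star$, $L=1$ and $t=k-1$. Together with non-expansiveness, this gives
$$\tfrac12\|J_\lambda y_k-y_k\|\le\|y_k-y_{k-1}\|\le4\Gamma B_\star/k.$$
Equation (3) says that $Fx_i-x_i=(x_i-y_k)/\lambda$. Since $k\lambda\ge n_i$, we obtain $\|Fx_i-x_i\|\le8\Gamma B_\star/n_i$. ∎

In exact arithmetic, the value error is thus at most $\epsilon B_\star/4$, and the policy loses at most $\epsilon B_\star/2$.

### B.4 Running time and rounding

**Lemma 15.** *For rational $y$ and $\lambda$, the vector $J_\lambda y$ can be computed within $\zeta$ in time $L$ times a polynomial in $N$, $\log(1/\zeta)$ and the bit lengths of $y$ and $\lambda$.*

**Proof.** Let $z=J_\lambda y$ and $\Psi u=\theta y+(1-\theta)Fu$. For a state $s$, define the convex function
$$\Theta_s(u)=u(s)+\theta^{-1}\max(\Psi u-u)$$
of $S$ variables. If $b=\max(\Psi u-u)$, then $\Psi(u+b/\theta)\le u+b/\theta$. Iterating the monotone contraction $\Psi$ gives $z\le u+b/\theta$. Hence $\min_u\Theta_s(u)=z(s)$, attained at $u=z$. Also $\|z\|\le\|y\|+\lambda L\|r\|$.

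A convex function given by an approximate evaluation oracle can be minimized over a ball to additive accuracy $\zeta$ in oracle time polynomial in the dimension, the bit length of the radius and $\log(1/\zeta)$ (Grötschel et al., 1988, Theorem 4.3.13). Take a ball that contains $z$ with margin one. Evaluating $\Theta_s$ within $\zeta'$ requires $L$ steps of value iteration, each rounded to accuracy $\theta\zeta'/L$. Repeat for each $s$. ∎

**Proof of Theorems 2 and 5.** Let $B_0=\max\{\operatorname{sp}(v_0),\operatorname{sp}(v_1)\}$. If $B_0=0$, then $v_H=v_0+H(v_1-v_0)$ and maximizing the immediate reward is optimal.

Otherwise $B_0$ is a known positive lower bound on $B_\star$, of polynomial bit length. Evaluate every application of $T$ and $J_\lambda$ within $\zeta=\epsilon B_0/(100H^2k^2)$. All numbers then have polynomial bit length. If the algorithm stops in step 1, the value and policy errors are at most $2H\zeta$.

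In the remaining case, all updates are non-expansive, so rounding errors add. They have three effects.

- Step 2 misses the minimum by at most $8H\zeta\le B_\star/k$, so (9) still holds.
- For the chosen $L$, each stored vector is within $3Hk\zeta$ of its exact counterpart $u$.
- The block policy $\pi$ obtained from that stored vector by rounded value iteration satisfies $\|F_\pi u-Fu\|\le8Hk\zeta$.

The last effect adds at most $8nHk\zeta$ to the policy bound in (10), by the same induction. The final $\tau_0$ steps lose at most $2H\zeta$. Rounding therefore adds at most $10H^2k\zeta\le\epsilon B_\star/10$ to either error.

Steps 1 to 3 use $O(k\bar L)$ applications of $T$. Step 5 uses $q(k+1)$ applications of $J_\lambda$. The policy needs $O(qk)$ block tables and a table for the last $\tau_0$ steps. By Lemma 15, the total time is $\bar L\cdot\operatorname{poly}(N,1/\epsilon)$. ∎

## Appendix C. Lower Bounds for General Stochastic Path

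### C.1 Encoding a formula in the remaining time

Take distinct primes $p$. For each, build a deterministic cycle on $\mathbb Z_p$ with terminal payoff $f_p:\mathbb Z_p\to\{0,1\}$. All other states have payoff zero. The *atom* $(p,j)$ is true at $t$ if $f_p(t+j)=1$.

Given $m$ clauses, each a disjunction of at most $d$ atoms, add the following states. At $s_{\rm init}$ the player can stay, or move to the start of a uniformly random clause chain. At the $i$-th state of a chain, the player can move on or choose the clause's $i$-th atom $(p,j)$. Choosing it leads to position $j+i$ of cycle $p$. At the last state both actions choose the last atom.

If the chain is entered with $t$ steps left, this choice ends at position $j+t$ when $t\ge i$, and pays zero otherwise. Set $H=\prod_p p+d+1$. The player can then realize every combination of residues with $t\ge d$. Hence
$$v_H(s_{\rm init})=\max_{t\in\mathbb Z}\ \{\text{fraction of clauses true at }t\}. \tag{11}$$
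The instance has two actions and at most $\sum_p p+md+1$ states.

**Proof of Theorem 3.** By the sparsification lemma (Impagliazzo et al., 2001), SETH fails if, for one fixed $\beta>0$, formulas of every constant width with $O(n)$ clauses can be decided in time $2^{(1-\beta+o(1))n}$. Fix such a formula.

For a prime $p\ge17$, let $b=b_p$ be the largest integer with $(4b+3)2^b\le p$. Then $b_p=\log_2p-O(\log\log p)$. Use all primes $17\le p\le y$, where $y$ is minimal subject to $\sum_p b_p\ge n$. Assign each variable to a prime, with at most $b_p$ variables assigned to $p$.

Define $f_p$ by concatenating the words
$$1^{2b+1}\,0\,w\,\bar w\,0,\qquad w\in\{0,1\}^b,$$
and padding with zeros. Here $\bar w$ is the complement of $w$. Include the unit clauses $(p,0),\dots,(p,2b)$. They are all true exactly when $t\bmod p$ is the start of one of these words.

In the original clauses, replace the $i$-th variable of $p$ by the atom $(p,2b+1+i)$, and its negation by $(p,3b+1+i)$. There are now $m=O(n)$ clauses. By the Chinese remainder theorem, some $t$ makes them all true if and only if the formula is satisfiable. By (11), approximation within $\epsilon=1/(3m)$ decides satisfiability.

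The prime number theorem gives $y\sim n\ln2$ and $S\sim y^2/(2\ln y)$. Therefore
$$\ln\mathcal L(S)\sim\sqrt{S\ln S}\sim y\sim n\ln2.$$
Both $N$ and $1/\epsilon$ are polynomial in $n$. The supposed algorithm would thus run in time $2^{(1-\beta+o(1))n}$. ∎

**Proof of Theorem 4(a).** Give each variable of a 3-CNF formula its own prime, and let $f_p$ be the indicator of $0$. Represent the variable by $(p,0)$ and its negation by $(p,1)$. These atoms are never both true, and every truth assignment occurs at some $t$. So (11) equals the largest satisfiable fraction of clauses. Distinguishing the value $1$ from values at most $7/8+\beta$ is NP-hard for every small $\beta>0$ (Håstad, 2001). ∎

### C.2 Encoding an interactive proof

**Proof of Theorem 4(b).** Value iteration, rounded to accuracy $\epsilon/(2H)$ per step, uses polynomial space. It remains to prove hardness.

Every language in PSPACE has a polynomial public-coin interactive proof with completeness $1$ and soundness error at most $1/4$ (Shamir, 1992). Let it have $q$ rounds. In each round the prover sends $\ell$ bits, and the verifier replies with $\ell$ uniform bits. By letting the prover finish with the gate values of the verifier's computation, we may assume that acceptance is a polynomial-size CNF condition on the transcript. We may also increase $\ell$ polynomially by padding.

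Put $b=2^\ell$ and $e_i=7(q-i)$. An integer $0\le w<b^{7q}$ encodes a transcript in base $b$. Digit $e_i+3$ is the prover's $i$-th message, and digit $e_i$ is the reply.

*Waiting states.* The episode passes through states $X_1,Y_1,\dots,X_q,Y_q$ in order.

- At $X_i$ the player moves on or waits. Waiting leads to $g$ with probability $b^{-(e_i+5)}$, and otherwise stays at $X_i$.
- At $Y_i$ the process moves on with probability $b^{-(e_i+2)}$, and otherwise stays.

Let $w$ count the self-loops taken at these states.

*Checking the transcript.* Use the first $7q\ell$ primes, whose product is at least $b^{7q}$, with $f_p$ the indicator of $0$. The bits of an integer can be recovered from these residues by logarithmic-depth circuits constructible in polynomial time (Beame et al., 1986).

Acceptance is therefore a formula of logarithmic depth in the tests $[w\equiv j\pmod p]$. Push negations to the leaves, and replace each negated test by the disjunction of the other residues. Pad the result to a monotone formula of fan-in two with all leaves at one logarithmic depth $d$.

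After $Y_q$, the episode enters the root of this formula. At an OR gate the player chooses a child, and at an AND gate a fair coin chooses. A leaf testing $w\equiv j\pmod p$ is position $j+2q+d-H$ of cycle $p$, where $H=b^{7q}-1+2q+d$. The final position on that cycle is $j-w$, so the payoff is the outcome of the test.

By induction on depth, the optimal payoff from the root is $1$ if $w<b^{7q}$ encodes an accepting transcript. Otherwise it is at most $1-2^{-d}$.

*Distribution of the transcript.* Fix any policy. Except with probability $O(q/b)$, every wait at $X_i$ that avoids $g$ lasts at most $b^{e_i+6}$ steps, and every wait at $Y_i$ lasts fewer than $b^{e_i+3}$ steps.

Let $w_i$ be the count on leaving $Y_i$. Given the past on entering $Y_i$, it is a shifted geometric variable. Divide its range into intervals aligned to multiples of $b^{e_i+1}$. The first, possibly partial, interval has probability at most $1/b$. Within every other interval, the point masses differ by a factor $1+O(1/b)$. Up to total variation $O(1/b)$, the residue $w_i\bmod b^{e_i+1}$ is thus uniform and independent of the past and of the higher digits.

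Outside the exceptional event above, all later waits sum to at most $2b^{e_i-1}$. They change a digit in position $e_i$ or higher with probability $O(1/b)$.

A randomized prover can simulate this process. In round $i$ it draws the digits of $w_i$ above position $e_i$, sends digit $e_i+3$, takes digit $e_i$ from the verifier, and draws the lower digits itself. Except with probability $O(q/b)$, its transcript agrees with the one encoded by the final $w$ whenever the root is reached.

*The gap.* On a no-instance, soundness gives
$$v_H(X_1)\le1-\big(3/4-O(q/b)\big)2^{-d}.$$

On a yes-instance, let $a$ be the honest prover's next message. The player waits at $X_i$ until $w\equiv ab^{e_i+3}\pmod{b^{e_i+4}}$. This takes fewer than $b^{e_i+4}$ steps and leads to $g$ with probability at most $1/b$. A subsequent wait shorter than $b^{e_i+3}$ preserves the message, and outside the exceptional events the final count is below $b^{7q}$. Hence $v_H(X_1)\ge1-O(q/b)$.

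Finally, $2^d$ is polynomial in $\ell$ and the input length, whereas $b=2^\ell$. For a large enough polynomial $\ell$, the value is at most $1-2^{-d-1}$ on no-instances and at least $1-2^{-d-2}$ on yes-instances. The gap is inverse polynomial, and all probabilities and the deadline have polynomial bit length. ∎
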